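# Universal Algorithm for Online Trading with Regret Independent of the Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an online trader can earn asymptotically the whole profit of the best stationary trading strategy, with an error that depends on that profit and not on the number of rounds. Prices are bounded and otherwise arbitrary, and all traders have the same position limits. The competing strategies are functions of smoothness $\gamma$ of the last $m$ prices of $d$ stocks and of $q$ outside variables. We find the critical smoothness for all $d,m,q$. Without outside variables it is $m/(m+1)$ for one stock and $1$ for any larger number of stocks. Above it, an explicit algorithm earns $G-O(G^{1-\beta}\log G)$ whenever some strategy earns $G$, and we find the optimal exponent $\beta$. At or below it, no positive fraction of the profit can be guaranteed. A single algorithm also competes with smooth functions of the entire price history. For discontinuous functions of one price with total variation at most $V\ge2$, the optimal fraction of the profit, up to an error $o(n)$ in $n$ rounds, is exactly $2/(2+V)$.

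## 1. Introduction

Sequential prediction without stochastic assumptions is common ground for machine learning and mathematical finance. The usual requirement for a trading algorithm is universality: on every price sequence it should do almost as well as the best strategy of a given class, chosen in hindsight. This idea goes back to Cover (1991) and Cover and Ordentlich (1996).

V'yugin and Trunov (2012) studied an additive game in which the price lies in $[0,1]$ and a trader holds at most one share. A *stationary strategy* is a fixed function of side information, which may include past prices. Using calibrated forecasts, they obtained regret $O(n^{3/4+\epsilon})$ in $n$ rounds against strategies from a reproducing kernel Hilbert space (RKHS), and regret $o(n)$ against all continuous strategies.

In general online learning, the optimal regret against $\gamma$-smooth functions of $k$ variables is $n^{1-\min\{1/2,\gamma/k\}}$, up to logarithms (Rakhlin and Sridharan, 2015). It is attained by chaining algorithms, introduced by Gaillard and Gerchinovitz (2015) and developed by Liautaud et al. (2024, 2025).

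Such bounds can say little about trading. If the same price path is sampled more and more often, then $n$ tends to infinity while the profit of every strategy in the class may stay bounded. A trader with regret $\sqrt n$ may miss all of that profit.

Continuous-time theory offers guarantees of a different kind. Cuchiero et al. (2019) extended Cover's theorem to functionally generated portfolios. Allan et al. (2023) treated portfolios given by general smooth functions of the current market weights, on paths that admit a suitable rough path lift. These results compare scaled asymptotic growth rates.

In this paper we ask for the inequality
$$
\mathcal K_n^M\ \ge\ (1-\epsilon)\,\mathcal K_n^D-C_\epsilon \tag{1}
$$
for all $n$, all price sequences, and all strategies $D$ in a class. Here $\mathcal K_n^M$ and $\mathcal K_n^D$ are the gains of our trader and of $D$.

Let $D$ be a $\gamma$-smooth function of the last $m$ prices of $d$ stocks and of $q$ outside variables. Our main result, Theorem 4 (Section 4) together with Theorem 7 (Section 6), says that (1) is attainable if and only if $\gamma>\gamma_*$, where
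$$
\gamma_*=\begin{cases}\dfrac m{m+1}&\text{if } d=1,\ q=0,\\[2mm] \dfrac{q+\min\{d,2\}}2&\text{otherwise.}\end{cases} \tag{2}
$$
Each outside variable costs half a derivative. All the price variables together cost at most one derivative, however many stocks and lags there are. For $\gamma\le\gamma_*$, inequality (1) fails with any positive constant in place of $1-\epsilon$.

For $\gamma>\gamma_*$, the optimal regret against a strategy that earns $G$ is $G^{1-\beta}$, where
$$
\beta=\min\left\{\frac12,\ \frac{\gamma}{q+dm},\ \frac{\gamma-1-q/2}{d-2}\right\} \tag{3}
$$
and the last term is present only for $d\ge3$. The upper and lower bounds agree up to constants, except for a logarithmic factor at no more than three values of $\gamma$.

The method is developed in Section 3. Learning is expensive only if the prices visit many small cells, and prices cannot do so without giving an explicit strategy a large profit. That profit pays for the learning.

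Several ingredients are known. The fact that bounded prices turn quadratic variation into profit is basic in stochastic portfolio theory (Fernholz, 2002; Karatzas and Ruf, 2017). Proposition 2 is a pathwise relative of the variation inequality of Lépingle (1976) and of its game-theoretic form in Vovk (2008). For functions of the current price alone, the smoothness levels $1/2$ and $1$ are familiar sufficient conditions for pathwise integration (Lyons, 1998; Perkowski and Prömel, 2015, 2016). Our contribution is the guarantee (1), with the exact boundary (2) and the exact exponent (3), for strategies with memory and side information.

In Section 5 we construct one trader for all these classes and for smooth strategies with infinite memory. In Section 7 we turn to discontinuous strategies and find the exact fraction of their profit that can be secured.

## 2. Preliminaries

Fix integers $d,m\ge1$ and $q\ge0$, and put $k=q+dm$. The prices are $S_i\in[0,1]^d$, with $S_i=0$ for $i\le0$, and $\Delta S_i=S_i-S_{i-1}$. Boundedness holds automatically if the $S_i$ are market weights, that is, capitalizations divided by their total. The side information at round $i$ is
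$$x_i=(z_i,S_{i-1},\dots,S_{i-m})\in[0,1]^k .$$

> **Trading protocol.** Initially $\mathcal K_0^M=\mathcal K_0^D=0$.
>
> **FOR** $i=1,2,\dots$
>
> *Stock Market* publishes the outside variables $z_i\in[0,1]^q$.
>
> *Trader M* takes a position $M_i\in[-1,1]^d$.
>
> *Trader D* takes the position $D(x_i)\in[-1,1]^d$.
>
> *Stock Market* publishes $S_i\in[0,1]^d$.
>
> $\mathcal K_i^M=\mathcal K_{i-1}^M+M_i\cdot\Delta S_i$ and $\mathcal K_i^D=\mathcal K_{i-1}^D+D(x_i)\cdot\Delta S_i$.
>
> **ENDFOR**

All strategies are measurable. We measure the profit of $D$ by
$$G_n=2+\max\{\mathcal K_n^D,0\}.$$

For $\gamma>0$ and $B\ge2$, let $\mathcal F^\gamma(B)$ consist of the maps $D:[0,1]^k\to[-1,1]^d$ with the following property. On every axis-parallel cube of side $r$ in $[0,1]^k$, each coordinate of $D$ is within $Br^\gamma$ of a polynomial of degree at most $\lfloor\gamma\rfloor$.

This is the Hölder–Zygmund class. For noninteger $\gamma$ it is the usual Hölder class, up to the value of $B$. For integer $\gamma$ it is slightly larger than the class defined by bounded derivatives. In particular, for $\gamma=1$ it contains the Lipschitz functions.

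We write $r_j=2^{-j}$. The letters $c,C$ denote positive constants that may depend on $d,m,q$ and the class, but not on $n$, $D$, or the moves of *Stock Market*.

Let $Q_n=\sum_{i\le n}|\Delta S_i|^2$, with the Euclidean norm. Let $J_n(\rho)$ be the largest number of pairs of times $0\le u_1<v_1\le u_2<v_2\le\dots\le n$ such that $|S_{v_t}-S_{u_t}|_\infty\ge\rho$ for every $t$. Define the *activity* of the market by
$$
W_n=1+Q_n+\sup_{0<\rho\le1}\rho^2J_n(\rho).
$$

We use projected gradient ascent with adaptive steps (Zinkevich, 2003; Duchi et al., 2011). Given vectors $g_t$ in a Hilbert space, start at $\theta_1=0$. Let $\theta_{t+1}$ be the projection of $\theta_t+\eta_tg_t$ onto the ball of radius $b$, where $\eta_t=\sqrt2\,b\,(\sum_{s\le t}\|g_s\|^2)^{-1/2}$ and zero vectors are skipped. Then, for $\|\theta\|\le b$,
$$
\sum_{t\le n}\langle\theta-\theta_t,g_t\rangle\le\frac{2b^2}{\eta_n}+\frac12\sum_{t\le n}\eta_t\|g_t\|^2\le3b\Big(\sum_{t\le n}\|g_t\|^2\Big)^{1/2}. \tag{4}
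$$

Two trading strategies $L,H$ can be merged by this rule. Play $(L_i+H_i)/2+\theta_i(L_i-H_i)/2$, with $b=1$ and $g_i=(L_i-H_i)\cdot\Delta S_i/2$. The resulting strategy $L\vee H$ respects the position limits and satisfies
$$
\mathcal K_n^{L\vee H}\ge\max\{\mathcal K_n^L,\mathcal K_n^H\}-3\sqrt{dQ_n}. \tag{5}
$$

For lower bounds we use an inequality of Burkholder (1973). If $X_0=0,X_1,\dots,X_n$ is a martingale and $\lambda>0$, then
$$
\lambda\,P\Big\{\sum_{i\le n}(X_i-X_{i-1})^2>\lambda^2\Big\}\le3E|X_n|. \tag{6}
$$

## 3. Multiscale trading with side information

We first state a form of the chaining algorithm (cf. Liautaud et al., 2024). The position limit is handled by the device of Cutkosky and Orabona (2018).

Fix positive numbers $b_0,b_1,\dots$ with finite sum. At round $i$, before the outcome $y_i\in\mathbb R$ appears, we are given for each level $j$ a label $c_{j,i}$ and a vector $\psi_{j,i}$ of norm at most one in a Hilbert space. Let $N_j$ be the number of distinct labels of level $j$ seen in the first $n$ rounds.

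**Lemma 1.** *Positions $u_i\in[-1,1]$ can be chosen online so that the following holds. For every $n$ and every sequence*
$$h_i=\sum_j\langle\theta_{j,c_{j,i}},\psi_{j,i}\rangle\in[-1,1],\qquad\|\theta_{j,c}\|\le b_j,$$
*we have*
$$
\sum_{i\le n}(h_i-u_i)y_i\le3\Big(\sum_{i\le n}y_i^2\Big)^{1/2}\sum_jb_j\sqrt{N_j}.
$$

*Proof.* For each pair $(j,c)$ run a copy of gradient ascent with radius $b_j$, active on the rounds where $c_{j,i}=c$. Let $\hat\theta_{j,i}$ be the current point of the active copy of level $j$. Put $\hat u_i=\sum_j\langle\hat\theta_{j,i},\psi_{j,i}\rangle$, and let $u_i$ be the point of $[-1,1]$ nearest to $\hat u_i$.

Set $y_i'=0$ if $|\hat u_i|>1$ and $\hat u_iy_i>0$, and set $y_i'=y_i$ otherwise. Give the vector $y_i'\psi_{j,i}$ to the active copy of level $j$.

In the first case $(h_i-u_i)y_i\le0$. In the second case $(\hat u_i-u_i)y_i\le0$. Hence always
$$(h_i-u_i)y_i\le(h_i-\hat u_i)y_i'.$$
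By (4), the sum of the right-hand sides is at most
$$3\sum_jb_j\sum_c\Big(\sum_{i\le n:\,c_{j,i}=c}y_i^2\Big)^{1/2}.$$
Apply the Cauchy–Schwarz inequality to the sum over $c$. △

Next we show that activity can be turned into profit.

**Proposition 2.** *There is a trading strategy $H$ such that $\mathcal K_n^H\ge W_n/64-19d$ for all $n$.*

*Proof.* We trade each stock separately. Let $s_i$ be the price of one stock, and let $Q=\sum_{i\le n}(\Delta s_i)^2$. Telescoping gives
$$
\sum_{i\le n}(1-2s_{i-1})\Delta s_i=Q+s_n(1-s_n)\ge Q. \tag{7}
$$

For each $j\ge1$ keep a reference price $e_{j,i}$, starting at $e_{j,0}=0$. Reset it to $s_i$ if $|s_i-e_{j,i-1}|\ge r_j$, and otherwise leave it unchanged. Thus $|s_i-e_{j,i}|<r_j$. Let $R_j$ be the number of resets up to time $n$. Then
$$
\sum_{i\le n}2(s_{i-1}-e_{j,i-1})\Delta s_i
=\sum_{i\le n}\big[(s_i-e_{j,i-1})^2-(s_{i-1}-e_{j,i-1})^2\big]-Q\ge r_j^2R_j-Q.
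$$
Consequently the positions
$$h_i^{(j)}=\tfrac12(1-2s_{i-1})+\tfrac12(s_{i-1}-e_{j,i-1})\in[-1,1]$$
earn at least $(Q+r_j^2R_j)/4$.

Apply Lemma 1 with one label at each level. Take $b_0=1/2$ and $\psi_{0,i}=1-2s_{i-1}$. For $j\ge1$ take $b_j=r_j/2$ and $\psi_{j,i}=(s_{i-1}-e_{j,i-1})/r_j$. Every $h^{(j)}$ has the required form, and $\sum_jb_j=1$. So we earn on this stock at least
$$
\tfrac14\Big(Q+\sup_jr_j^2R_j\Big)-3\sqrt Q\ \ge\ \tfrac18Q+\tfrac14\sup_jr_j^2R_j-18 .
$$

Given $0<\rho\le1$, choose $j\ge1$ with $2r_j\le\rho<4r_j$. If a stock moves by at least $\rho$ between times $u$ and $v$, it has a reset of level $j$ in $(u,v]$. Hence $\rho^2J_n(\rho)$ is at most $16$ times the sum of $\sup_jr_j^2R_j$ over the stocks. Adding the gains on all stocks proves the claim. △

The following theorem is our main tool. It converts a regret bound in terms of activity into a bound in terms of the competitor's profit.

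**Theorem 3.** *Let $L$ be a trading strategy and let $M=L\vee H$. Then*
$$
W_n\le128\,\mathcal K_n^M+C. \tag{8}
$$
*In particular, $\mathcal K_n^M\ge-C$. Moreover, let $0<\lambda\le1$, and let $\omega$ be nonnegative and nondecreasing. At any round where $\mathcal K_n^L\ge\lambda\mathcal K_n^D-\omega(W_n)$, we have*
$$
\mathcal K_n^M\ge\lambda\mathcal K_n^D-\omega(CG_n)-C\sqrt{G_n}. \tag{9}
$$

*Proof.* By (5) and Proposition 2,
$$\mathcal K_n^M\ge W_n/64-19d-3\sqrt{dW_n}\ge W_n/128-C.$$
This is (8). If $\mathcal K_n^M\ge\lambda\mathcal K_n^D$, then (9) is clear. Otherwise (8) gives $W_n\le CG_n$. Substitute this into $\mathcal K_n^M\ge\mathcal K_n^L-3\sqrt{dW_n}$ and use the hypothesis. △

For example, apply Lemma 1 with one level and one label to the feature map of a bounded kernel. Theorem 3 then gives regret $O(\sqrt{G_n})$ against all strategies with values in $[-1,1]$ from a ball of the RKHS.

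## 4. Competing with smooth stationary trading strategies

Informally, the next theorem says that above the critical smoothness *Trader M* loses only a vanishing fraction of the profit of *Trader D*, no matter how slowly that profit is earned.

**Theorem 4.** *Let $\gamma>\gamma_*$, and let $\beta$ be given by (3). There is a deterministic trading strategy $M$ such that, for all moves of Stock Market, all $n$, and all $D\in\mathcal F^\gamma(B)$,*
$$
\mathcal K_n^M\ge\mathcal K_n^D-C\,G_n^{1-\beta}\log G_n .
$$
*The logarithm can be omitted unless $\gamma$ is one of $k/2$, $(q+d)/2$, and $k/(d(m-1)+2)$.*

*Proof.* We define a strategy $L$, count the cells visited by the side information, and sum over the scales. Write $W=W_n$ and $a=d(m-1)$.

*The strategy.* Partition $[0,1]^k$ into dyadic cubes of side $r_j$. Let the label $c_{j,i}$ be the cube containing $x_i$. Map this cube affinely onto the unit cube. Let $\psi_{j,i}$ be the vector of monomials of degree at most $\lfloor\gamma\rfloor$ at the image of $x_i$, divided by a constant so that its norm is at most one.

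Fix a coordinate of $D$, and let $P_I$ be its approximating polynomial on a dyadic cube $I$. If $I$ has level $j\ge1$ and parent $I'$, then $|P_I-P_{I'}|\le Cr_j^\gamma$ on $I$. The polynomial of level zero is bounded by $1+B$.

All norms on polynomials of bounded degree are equivalent. So the telescoping series of these differences represents the coordinate of $D(x_i)$ in the form required by Lemma 1, with $b_j=Cr_j^\gamma$. Applying the lemma to each stock gives a strategy $L$ with
$$
\mathcal K_n^D-\mathcal K_n^L\le C\sqrt W\sum_{j\ge0}r_j^\gamma\sqrt{N(r_j)}. \tag{10}
$$
Here $N(r)$ is the number of dyadic cubes of side $r$ visited by $x_1,\dots,x_n$.

*Counting cubes.* Follow the price path, starting a new piece whenever it has moved by at least $r$, in the maximum norm, from the beginning of the current piece. There are at most $1+J_n(r)$ pieces, and each meets a bounded number of dyadic cubes. So the number of cubes of side $r$ in $[0,1]^d$ visited by the price is at most $C\,\Pi(r)$, where
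$$\Pi(r)=\min\{r^{-d},\,Wr^{-2}\}.$$

Let $r\le\rho\le1$. The prices in $x_i$ are linked by $m-1$ increments. There are at most $(m-1)Q_n/\rho^2$ rounds in which one of these increments has norm greater than $\rho$. In every other round, all prices in $x_i$ lie within $(m-1)\rho$ of $S_{i-1}$. Therefore
$$
N(r)\le C\big(W\rho^{-2}+r^{-q}\,\Pi(r)\,(\rho/r)^a\big). \tag{11}
$$

Put $\tau_1=W^{-1/k}$. For $r\ge\tau_1$ we use $N(r)\le r^{-k}$. For $r<\tau_1$ put $\rho(r)=(Wr^k)^{1/(a+2)}<1$. This choice gives $W\rho(r)^{-2}=r^{-k}\rho(r)^a$. Taking $\rho=\max\{r,\rho(r)\}$ in (11), we obtain
$$N(r)\le C\big(W\max\{r,\rho(r)\}^{-2}+r^{-q}\,\Pi(r)\big).$$
Thus $r^\gamma\sqrt{N(r)/W}\le C(t_1(r)+t_2(r))$ at every dyadic scale, where
$$
t_1(r)=\begin{cases}r^{\gamma-k/2}W^{-1/2},&r\ge\tau_1,\\ r^\gamma/\max\{r,\rho(r)\},&r\le\tau_1,\end{cases}
\qquad
t_2(r)=r^{\gamma-q/2}\min\{r^{-d/2}W^{-1/2},\,r^{-1}\}.
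$$

*Summing over scales.* Both functions are continuous on $(0,1]$ and are piecewise powers of $r$.

If $d\le2$, then $t_2$ is a single power, with exponent $\gamma-(q+d)/2>0$. If $d\ge3$, it has one breakpoint $\tau_2=W^{-1/(d-2)}$, below which its exponent is $\gamma-1-q/2>0$. We have
$$t_2(1)=W^{-1/2},\qquad t_2(\tau_2)=W^{-(\gamma-1-q/2)/(d-2)}\quad(d\ge3).$$
Hence $t_2\le W^{-\beta}$ everywhere.

Next, $t_1(1)=W^{-1/2}$ and $t_1(\tau_1)=W^{-\gamma/k}$. There are two cases below $\tau_1$.

* If $q+d\le2$, then $\rho(r)\ge r$ and $k/(a+2)=\gamma_*$. So $t_1$ has exponent $\gamma-\gamma_*>0$ there.
* If $q+d\ge3$, there is one more breakpoint $\tau_3=W^{-1/(q+d-2)}\le\tau_1$. Below it the exponent is $\gamma-1>0$. At that point $t_1(\tau_3)=\tau_3^{\gamma-1}=t_2(\tau_3)$.

Hence $t_1\le W^{-\beta}$ everywhere as well.

There are $O(\log(2W))$ dyadic scales above the smallest breakpoint, and below it the terms decrease geometrically. So the right-hand side of (10) is at most $CW^{1-\beta}\log(2W)$.

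A piece can have exponent zero only at the three values of $\gamma$ listed in the theorem. For every other $\gamma$, the sum over each piece is at most a constant times its largest term, and the logarithm disappears. Theorem 3 completes the proof. △

At round $i$ one may skip a tail of levels whose radii $b_j$ sum to less than $i^{-2}$. This adds only a constant to the regret, and then $O(\log i)$ cells are updated per round.

## 5. Universal consistency

Many technical rules, such as those based on exponential moving averages, depend on the whole history. We show that any smoothness above one is still sufficient for them.

Let $w_l=1/(l(l+1))$, so that $\sum_{l\ge1}w_l=1$. Give $X=([0,1]^d)^{\mathbb N}$ the norm
$$\|x\|^2=\frac1d\sum_{l\ge1}w_l|x^{(l)}|^2.$$
Then $X$ is a compact subset of a Hilbert space and has diameter one. In the next proposition the side information is the entire past, $x_i=(S_{i-1},S_{i-2},\dots)\in X$.

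For $1<\gamma\le2$, let $\mathcal F_\infty^\gamma(B)$ consist of the maps $D:X\to[-1,1]^d$ each of whose coordinates $f$ has a gradient satisfying
$$
\|\nabla f(x)\|\le B,\qquad\|\nabla f(x)-\nabla f(y)\|\le B\|x-y\|^{\gamma-1},
$$
$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le B\|x-y\|^\gamma .
$$
Every lagged price, finite moving average, and exponential moving average is a bounded linear functional in this norm. So every $C^2$ strategy based on finitely many such indicators belongs to one of these classes.

**Proposition 5.** *There are a trading strategy $L$ and a nondecreasing function $\omega(W)=o(W)$ such that $\mathcal K_n^L\ge\mathcal K_n^D-\omega(W_n)$ for all $n$ and all $D\in\mathcal F_\infty^\gamma(B)$.*

*Proof.* For each $j$ fix a finite $r_j/2$-net of $X$. Keep a reference point $e_{j,i}$ in this net. At the first round, and whenever $x_i$ is farther than $r_j$ from the old reference point, choose a new one within $r_j/2$ of $x_i$.

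Let $u_0<\dots<u_R\le n$ be the times of these choices. Then $\|x_{u_t}-x_{u_{t-1}}\|>r_j/2$. Put $p=1+\gamma>2$. Jensen's inequality gives
$$
R\,(r_j/2)^p\le\sum_lw_l\sum_{t=1}^R|S_{u_t-l}-S_{u_{t-1}-l}|_\infty^p
\le\int_0^1p\rho^{p-1}J_n(\rho)\,d\rho\le\frac{p}{p-2}W_n .
$$

Use the pair $(e_{j,i},e_{j-1,i})$ as the label of level $j\ge1$, and use $e_{0,i}$ at level zero. A label changes only when one of its components changes. Therefore
$$N_j\le\min\{A_j,\ CW_nr_j^{-p}\},$$
where $A_j<\infty$ is the number of possible labels.

Take $\psi_{j,i}=2^{-1/2}\big(1,(x_i-e_{j,i})/r_j\big)$. Let $T_e$ be the affine Taylor approximation of a coordinate $f$ at $e$. For a label $(e,e')$ that occurs, $\|e-e'\|\le3r_j$. So $T_e-T_{e'}$ has value $O(r_j^\gamma)$ at $e$ and gradient of norm $O(r_j^{\gamma-1})$. Also $T_{e_{j,i}}(x_i)\to f(x_i)$ as $j\to\infty$.

Thus Lemma 1 applies with $b_j=Cr_j^\gamma$, and we may take
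$$
\omega(W)=C\sqrt W\sum_jr_j^\gamma\min\{A_j,Wr_j^{-p}\}^{1/2}.
$$
The $j$th term of $\omega(W)/W$ tends to zero as $W\to\infty$ and is at most $Cr_j^{(\gamma-1)/2}$. By dominated convergence, $\omega(W)=o(W)$. △

Fix $d$ and $q$. Call a stationary strategy *regular* if it belongs to some $\mathcal F_\infty^\gamma(B)$, or to some $\mathcal F^\gamma(B)$ with any memory $m$ and with $\gamma$ above the corresponding $\gamma_*$.

**Theorem 6.** *There is a single trading strategy $M$ with the following property. For every regular $D$ and every $0<\epsilon<1$ there is a constant $C(D,\epsilon)$ such that, for all moves of Stock Market and all $n$,*
$$
\mathcal K_n^M\ge(1-\epsilon)\mathcal K_n^D-C(D,\epsilon).
$$
*There is also a randomized strategy $\tilde M$ with positions in $\{-1,1\}^d$ for which, with probability at least $1-\delta$, the same inequality holds for all $n$ with an additional error $(128/\epsilon)\ln(1/\delta)$. Here Stock Market may see all random positions except the current one.*

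*Proof.* It suffices to consider integer $B$ and rational $\gamma$, because slightly lowering an irrational $\gamma$ enlarges the class. Enumerate the corresponding strategies $L$, from the proof of Theorem 4 and from Proposition 5, as $L^1,L^2,\dots$

Let $R^t$ hold nothing before round $t$, and let it follow $L^t\vee R^{t+1}$ from round $t$ on. At each round this is a finite recursion. Repeated use of (5) gives
$$
\mathcal K_n^{R^1}\ge\mathcal K_n^{L^t}-dt-3t\sqrt{dQ_n}.
$$
So for every regular $D$ the regret of $R^1$ is bounded by a nondecreasing function of $W_n$ that is $o(W_n)$. Put $M=R^1\vee H$. The first assertion follows from (9) when $\mathcal K_n^D\ge0$, and from $\mathcal K_n^M\ge-C$ otherwise.

Draw the coordinates of $\tilde M_i$ independently from $\{-1,1\}$, with mean vector $M_i$. By Hoeffding's lemma,
$$\exp\big(\lambda(\mathcal K_n^M-\mathcal K_n^{\tilde M})-\lambda^2Q_n/2\big)$$
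is a nonnegative supermartingale starting at one. With probability at least $1-\delta$ it never exceeds $1/\delta$. Take $\lambda=\epsilon/128$ and use (8). On this event,
$$
\mathcal K_n^{\tilde M}\ge(1-\epsilon/2)\mathcal K_n^M-C-(128/\epsilon)\ln(1/\delta)
$$
for all $n$. Now apply the first assertion with $\epsilon/2$. △

Polynomial strategies are regular and are uniformly dense among continuous strategies. So Theorem 6 implies $\liminf_n(\mathcal K_n^M-\mathcal K_n^D)/n\ge0$ for every continuous $D$, which is the universal consistency of V'yugin and Trunov (2012). For one stock, every Lipschitz function of any finite number of past prices is regular.

## 6. Competing with trading strategies of low smoothness

We now show that neither $\beta$ nor $\gamma_*$ can be improved. The markets in the proof ignore the moves of the traders. The theorem therefore also holds for the expected gain of a randomized trader.

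**Theorem 7.** *Let $B\ge2$.*

*(a) If $\gamma>\gamma_*$, there is $c_*>0$ such that, for every constant $A$, no trading strategy guarantees*
$$\mathcal K_n^M\ge\mathcal K_n^D-c_*G_n^{1-\beta}-A\quad\text{for all } n \text{ and } D\in\mathcal F^\gamma(B).$$

*(b) If $\gamma\le\gamma_*$, then for every $A$ there is a random market of some finite length $n$ in which every trader has $E\mathcal K_n^M\le d/2$, while a strategy $D\in\mathcal F^\gamma(B)$ chosen in hindsight has $E\mathcal K_n^D\ge A$.*

*Proof.* *The market.* The variables $z_i$ are independent and uniform. The prices run through $T$ episodes. Each episode starts at a vertex of $[0,1]^d$ and has three parts.

1. The price jumps to an independent uniform point of $[3/8,5/8]^d$.
2. It makes a prescribed number of independent steps, the $t$th being uniform on $[-\sigma_t,\sigma_t]^d$, where $\sum_t\sigma_t^2\le\theta_0:=1/(64d)$. If it leaves $[1/4,3/4]^d$, it is frozen for the rest of this part.
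3. Each coordinate jumps to $1$ with probability equal to its current value, and to $0$ otherwise.

Since $\sigma_t\le1/8$, prices stay in $[0,1]^d$. By Kolmogorov's inequality, the probability of freezing in a given episode is at most $64d\theta_0/3=1/3$.

All increments have conditional mean zero, except for the first jump of each episode. From the vertex $v$ this jump has mean $\frac12\mathbf 1-v$. Hence every trader satisfies
$$E\mathcal K_n^M\le Td/2.$$
Let $s$ denote the latest price vector in $x$, and put $D_0(x)=\mathbf 1-2s$. Then $E\mathcal K_n^{D_0}=Td/2$. Also $\mathcal K_n^{D_0}\ge0$ by (7).

*The strategy chosen in hindsight.* Fix a smooth function $0\le\varphi\le1$ that equals one on $[0,1]^k$ and is supported in $(-1,2)^k$. For a dyadic cube $I$, let $\varphi_I$ be the translated and rescaled copy that equals one on $I$.

For dyadic $r\le1/16$, let $\mathcal I_r$ be the family of dyadic cubes of side $r$ that contain a point with $s^1\in[1/4,3/4]$. The corresponding functions $\varphi_I$ vanish unless $s^1\in[1/8,7/8]$. In particular, they vanish at the first jump of each episode. So
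$$X_I=\sum_{i\le n}\varphi_I(x_i)\,\Delta S_i^1$$
is the final value of a martingale.

For a finite set $\mathcal R$ of such scales, put
$$
f=c_0\sum_{r\in\mathcal R}r^\gamma\sum_{I\in\mathcal I_r}\operatorname{sign}(X_I)\,\varphi_I,\qquad D=D_0+(f,0,\dots,0).
$$
We check that $D\in\mathcal F^\gamma(2)$ for a small $c_0$ independent of $\mathcal R$. At each scale the supports have bounded overlap, so we can ensure $|f|\le1/4$. Since $|1-2s^1|\le3/4$ on the support of $f$, the position limit holds.

Consider a cube of side $\rho$, and let $p=\lfloor\gamma\rfloor+1$. Discard the scales $r<\rho$, and replace the others by their Taylor polynomials of degree $p-1$. The error is at most
$$Cc_0\Big(\sum_{r<\rho}r^\gamma+\rho^p\sum_{r\ge\rho}r^{\gamma-p}\Big)\le\rho^\gamma$$
for small $c_0$. As $D_0$ is also within $\rho^\gamma$ of a polynomial of degree $\lfloor\gamma\rfloor$ on this cube, $D\in\mathcal F^\gamma(2)$.

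Put $Z_r=\sum_{I\in\mathcal I_r}E|X_I|$. By construction,
$$
\mathcal K_n^D\ge0,\qquad E\mathcal K_n^D=Td/2+\Gamma,\qquad\text{where }\ \Gamma=c_0\sum_{r\in\mathcal R}r^\gamma Z_r. \tag{12}
$$
The next lemma estimates $Z_r$.

**Lemma 8.** *Suppose that the second part of each episode contains a block of $\ell\ge2m$ consecutive steps with $\sigma_t=\sigma$. Put*
$$
\theta=\ell\sigma^2,\qquad\kappa=r^q\min\{1,r/\sigma\}^{d(m-1)},\qquad g=\int_0^\theta\min\{1,r/\sqrt t\}^d\,dt .
$$
*Then*
$$
Z_r\ge\frac{c\,T\theta}{\sqrt{\sigma^2+\kappa\,(g+T\theta r^d)}}. \tag{13}
$$

*Proof.* Call a round *good* if it belongs to the block and is not one of its first $m-1$ rounds. Let $\chi_i$ be the indicator that the walk of the current episode has not been frozen before round $i$. Put
$$Y_I=\sum_{i\text{ good}}\chi_i\,\varphi_I(x_i)^2(\Delta S_i^1)^2,\qquad U_1=\sum_{I\in\mathcal I_r}EY_I,\qquad U_2=\sum_{I\in\mathcal I_r}EY_I^2.$$
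The variable $Y_I$ is at most the sum of squared increments of the martingale ending in $X_I$. By (6) and Markov's inequality, for every $\lambda>0$,
$$
EY_I=\int_0^\infty2t\,P\{Y_I>t^2\}\,dt\le6\lambda E|X_I|+\lambda^{-2}EY_I^2 .
$$
Sum over $I$ and take $\lambda^2=2U_2/U_1$. This gives
$$Z_r\ge c\,U_1^{3/2}U_2^{-1/2}. \tag{14}$$

If $i$ is good and $\chi_i=1$, then some $\varphi_I(x_i)$ equals one. Hence
$$U_1\ge T\cdot\frac\ell2\cdot\frac23\cdot\frac{\sigma^2}3=\frac{T\theta}9.$$

Let $\hat x_i$ be the side information computed from the walks without freezing. By bounded overlap,
$$
U_2\le C\sigma^4\sum_{i,i'\text{ good}}P\{|\hat x_i-\hat x_{i'}|_\infty\le3r\}.
$$
There are at most $2mT\ell$ pairs with $|i-i'|<m$. For $i'\ge i+m$, condition on $\hat x_i$. Then reveal the oldest price in $\hat x_{i'}$, its next $m-1$ increments, and $z_{i'}$, in this order.

If the two rounds belong to the same episode, the oldest price involves $h=i'-i-m+1$ new increments. A sum of $h$ independent uniform variables on $[-\sigma,\sigma]$ has density at most $C/(\sigma\sqrt h)$. So this price falls in the required cube with probability at most $C\min\{1,r/(\sigma\sqrt h)\}^d$.

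If the rounds belong to different episodes, that probability is at most $Cr^d$, because the starting point is uniform.

In both cases the remaining increments and $z_{i'}$ contribute a factor of at most $C\kappa$. Since $\sigma^2\sum_{h=1}^\ell\min\{1,r/(\sigma\sqrt h)\}^d\le g$, we obtain
$$U_2\le C\,T\theta\,\big(\sigma^2+\kappa g+T\theta\kappa r^d\big).$$
Substitution in (14) proves the lemma. △

We return to the theorem. Integration shows that
$$
g\le2r\sqrt\theta\quad(d=1),\qquad g\le Cr^2\log(1/r)\quad(d=2),\qquad g\le Cr^2\quad(d\ge3).
$$

*Proof of (a).* Use one block with $\theta=\theta_0$ and one scale $r$, and let $T$ be large. Apply (13) with three choices of the parameters.

* If $\ell=2m$ and $r=1/16$, then $\Gamma\ge c\sqrt T$.
* If $\ell=2m$ and $r$ is of order $T^{-1/k}$, the denominator in (13) is bounded. So $\Gamma\ge cT^{1-\gamma/k}$.
* If $d\ge3$, take $r$ of order $T^{-1/(d-2)}$, and take $\ell$ so large that $\sigma^2\le r^{q+2}$. The denominator is at most $Cr^{1+q/2}$. So $\Gamma\ge cT^{1-(\gamma-1-q/2)/(d-2)}$.

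The best choice gives $\Gamma\ge cT^{1-\beta}$.

Suppose that the inequality in (a) is guaranteed, with $c_*\le1/2$. Take expectations and use (12) and Jensen's inequality:
$$
\Gamma\le c_*(2+Td/2+\Gamma)^{1-\beta}+A\le c_*(2+Td/2)^{1-\beta}+\tfrac12(1+\Gamma)+A.
$$
If $c_*$ is small enough, this fails for large $T$, whatever $A$ is.

*Proof of (b).* Take $T=1$. By (12), it suffices to make $\Gamma$ arbitrarily large.

Suppose first that $d\ge2$ or $q\ge1$. Use one block with $\theta=\theta_0$, the scales $\mathcal R=\{r_4,\dots,r_N\}$, and $\sigma^2\le r_N^{q+2}$. By (13) and the bounds on $g$,
$$Z_{r_j}\ge c\,r_j^{-\gamma_*}j^{-1/2}.$$
Hence $\Gamma\ge c\sum_{j=4}^Nj^{-1/2}$, which tends to infinity with $N$.

Now let $d=1$ and $q=0$. Put $\theta'=\theta_0/N$. Choose $N$ distinct dyadic scales $r$, and give each its own block, with
$$\sigma^{m+1}=r^m\sqrt{\theta'},\qquad\ell=\lfloor\theta'/\sigma^2\rfloor.$$
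If the scales are small enough, then $r\le\sigma$, $\ell\ge2m$, and $\theta'/2\le\theta\le\theta'$. For each block,
$$\kappa(g+\theta r)\le3(r/\sigma)^{m-1}r\sqrt{\theta'}=3\sigma^2 .$$
Therefore
$$r^\gamma Z_r\ge c\,r^{m/(m+1)}\,\theta'/\sigma=c\,(\theta')^{1-1/(2m+2)}.$$
Adding the $N$ scales gives $\Gamma\ge cN^{1/(2m+2)}$, which tends to infinity. Theorem 7 is proved. △

The conclusion of (b) is not avoided by letting the constants depend on $D$, as they do in Theorem 6. Suppose that, for a fixed $M$, the closed sets
$$\{D:\ \mathcal K_n^M\ge\mathcal K_n^D/t-t\ \text{ for all } n \text{ and all plays}\},\qquad t=1,2,\dots,$$
cover $\mathcal F^\gamma(B)$. This class is convex, bounded, and complete in the Hölder–Zygmund norm. By Baire's theorem, one of the sets contains $(1-\eta)D_1+\eta\,\mathcal F^\gamma(B)$ for some fixed $D_1$ and some $\eta>0$. In the markets of (b) we have $E\mathcal K_n^{D_1}\ge-d/2$, so taking expectations gives a contradiction for large $A$.

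## 7. Competing with discontinuous trading strategies

The simplest discontinuous rule buys below an unknown price level and sells above it. V'yugin and Trunov (2012) compete with such rules after randomly rounding their input. We give the rule the exact price. The best attainable fraction of its profit then lies strictly between zero and one.

Let $d=m=1$ and $q=0$. For $V\ge2$, let $\mathcal V(V)$ be the class of functions $D:[0,1]\to[-1,1]$ of total variation at most $V$. The rule just described has $V=2$.

**Theorem 9.** *There is a trading strategy $M$ such that, for all moves of Stock Market, all $n$, and all $D\in\mathcal V(V)$,*
$$
\mathcal K_n^M\ge\frac2{2+V}\,\mathcal K_n^D-C\sqrt{G_n}\,\log^2(2n).
$$
*For $\lambda>2/(2+V)$, no trader can guarantee $\mathcal K_n^M\ge\lambda\mathcal K_n^D-o(n)$ uniformly over $\mathcal V(V)$, even in expectation.*

*Proof.* Consider the block of rounds $2^j\le i<2^{j+1}$, or any initial part of it. Until the blocks are added up, all gains refer to these rounds.

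Partition $[0,1]$ into $2^j$ dyadic intervals. Let $\mathcal K^*$ be the largest gain of a member of $\mathcal V(V)$ that is constant on each interval. Note that $\mathcal K^*\ge0$.

For an interval $I$ of the partition, let $E_I$ equal $1$ to the left of $I$, $0$ on $I$, and $-1$ to the right of $I$. The function $\phi(s)=\operatorname{dist}(s,I)$ is convex, and $-E_I(s)$ is a subgradient of it at $s$. If $S_{i-1}\in I$, then $\phi(S_i)\ge|\Delta S_i|-2^{-j}$. Therefore
$$
\phi(S_i)-\phi(S_{i-1})\ge-E_I(S_{i-1})\Delta S_i+\mathbf 1\{S_{i-1}\in I\}\big(|\Delta S_i|-2^{-j}\big).
$$
Summing over the block gives
$$
\sum_{i:\,S_{i-1}\in I}|\Delta S_i|\le\mathcal K^{E_I}+2\le\mathcal K^*+2. \tag{15}
$$

Given $D\in\mathcal V(V)$, let $\bar D$ equal $(\sup_ID+\inf_ID)/2$ on each $I$, and put $o_I=(\sup_ID-\inf_ID)/2$. The sequences of suprema and of infima each have variation at most $V$, so $\bar D\in\mathcal V(V)$. Also $\sum_Io_I\le V/2$, and $|D-\bar D|\le o_I$ on $I$. By (15),
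$$
\mathcal K^D\le\mathcal K^{\bar D}+\sum_Io_I(\mathcal K^*+2)\le(1+V/2)\,\mathcal K^*+V. \tag{16}
$$

It remains to compete with the step functions. Use as features the indicators of all dyadic intervals of levels $0,\dots,j$. The feature vector has norm $\sqrt{j+1}$ at every point. The part of $[0,1]$ to the right of a grid point is a disjoint union of at most $j$ dyadic intervals. So every step function in $\mathcal V(V)$ has a coefficient vector of norm at most $1+V\sqrt j$.

Lemma 1, with one level and one label, therefore earns at least
$$\mathcal K^*-3(1+V)(j+1)\sqrt{Q_n}$$
on the block. Restart it on each block, use (16), and add the blocks. The resulting strategy satisfies
$$
\mathcal K_n^L\ge\frac2{2+V}\mathcal K_n^D-C\sqrt{W_n}\log^2(2n).
$$
Theorem 3 gives the first assertion.

For the second assertion we combine a random walk with the binary search argument of Littlestone (1988). Choose $u_0=1,u_1,\dots,u_p=-1$ in $[-1,1]$ with $\sum_t|u_t-u_{t-1}|=V$. Put $h=1/(p+1)$ and let $n>p+1$. Let $Y_i$ be the simple symmetric random walk on $\{0,\dots,p+1\}$ that starts at $0$ and moves inward whenever it is at an endpoint.

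For $1\le t\le p$ keep an open interval $A_t$, initially of length $1/n$ and centered at $th$. If $Y_i$ is $0$ or $p+1$, let $S_i$ be $0$ or $1$ respectively. If $Y_i=t$ is interior, let $S_i$ be the midpoint of $A_t$. After the next step of the walk is drawn, replace $A_t$ by one of its open halves, as specified below.

At the end choose $\xi_t\in A_t$. Let $D$ take the successive values $u_0,\dots,u_p$, with jumps at $\xi_1,\dots,\xi_p$. Then $D\in\mathcal V(V)$.

Keeping the right half of $A_t$ forces $D(S_i)=u_{t-1}$, and keeping the left half forces $D(S_i)=u_t$. We choose the half that gives the larger of these values if the walk moves up, and the smaller if it moves down.

We have $\Delta S_i=h\,\Delta Y_i+O(1/n)$, and the errors change any gain by $O(1)$ in total. Apart from them, a step from an endpoint earns $h$ for $D$ and at most $h$ for any trader. A step from an interior state $t$ earns $h|u_t-u_{t-1}|/2$ in expectation for $D$. It earns zero in expectation for any trader, since past prices do not reveal the next step of the walk.

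Each interior state has limiting frequency $h$, and the two endpoints together have limiting frequency $h$. Hence
$$
E\mathcal K_n^M\le h^2n+o(n),\qquad E\mathcal K_n^D=(1+V/2)\,h^2n+o(n).
$$
This proves the second assertion. △

## 8. Conclusion

For bounded prices, universality can be stated in terms of profit alone. Against smooth stationary strategies there is a sharp alternative: a trader can secure either asymptotically all of the best profit or no positive fraction of it. The boundary is (2), and the optimal regret above the boundary has exponent $1-\beta$, with $\beta$ given by (3).

Past prices are a much cheaper kind of side information than outside variables. Any smoothness above one suffices for any number of stocks, even with infinite memory. For discontinuous functions of one price the optimal fraction is $2/(2+V)$, which is one half for the rule "buy below a level and sell above it".

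We have ignored transaction costs, and we have not determined the logarithmic factor at the exceptional values of $\gamma$. When $\gamma_*$ is an integer, our lower bound at $\gamma=\gamma_*$ uses the Zygmund class. In particular, it does not settle the case of Lipschitz strategies for two stocks.
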